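# OPTIMAL CONSUMPTION AND THE VALUE OF FORESIGHT IN A MARKET WITH STATIONARY STOCHASTIC COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

We compare two investors with power utility and relative risk aversion $R\ne1$ in a Black–Scholes market with a nonnegative interest rate. The coefficients are driven by an arbitrary stationary factor, independent of the Brownian motion. One investor observes the factor as it evolves, while the other knows its entire path. Utilities are averaged over the stationary initial state. Suppose either that $R<1$, the horizon is finite and there is no discounting, or that the myopic consumption rate is nonnegative and there is no bequest. We prove that foresight is worth at most the factor $R^{R/(R-1)}$ in initial wealth. This constant is best possible in both cases, and it is guaranteed by explicit consumption rules which do not use the law of the factor. Up to the same factor, the optimal value is a linear functional of the values of pure investment problems. With a nonsharp constant, we extend this reduction to general stationary incomplete markets and to utilities whose relative risk aversion stays in a compact subset of $(1,\infty)$, assuming no bequest and either a finite horizon or positive discounting.

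**1. Introduction.** An investor who lives off a portfolio must decide how to invest it and how fast to spend it. Merton [14] answered both questions for constant coefficients. When the coefficients depend on a factor which cannot be hedged, the second question is much the harder one. For a power utility and a factor independent of the Brownian motion, the value of the pure investment problem is an exponential moment; see [3] and [12]. Consumption makes the problem nonlinear.

Delong and Klüppelberg [6] studied an Ornstein–Uhlenbeck factor driven by a subordinator and characterized optimal consumption by the solution $f$ of a semilinear integro-differential equation. Their Remark 6.2 considers a shortcut: solve the problem in closed form for each fixed path of the factor, and average the result $\bar f$. They show that this does not give $f$. The average is the value for an investor who knows the future of the factor, whom we call the *prophet*. In this paper, we determine how large the error of the shortcut can be.

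Our first goal is a bound which does not depend on the model. Let $V(x)$ and $\bar V(x)$ be the values of the ordinary investor and of the prophet, averaged over the initial state of a stationary factor. We prove that

$$(1.1)\qquad V(x)\le\bar V(x)\le V(Kx),\qquad K=R^{R/(R-1)},$$

for all factor laws, dimensions and horizons, under either of two sign conditions (B1) and (B2). The first covers the problem of [6]. The second covers every $R>1$ when interest and discount rates are nonnegative and there is no bequest. For the stationary version of the model in [6], (1.1) says that the ordinary investor always obtains more than 69% of the prophet's utility. The constant $K$ cannot be improved under either condition. Under (B1), two Ornstein–Uhlenbeck factors suffice to approach it.

Our second goal is to obtain this guarantee by explicit strategies. They use only the observed path of the factor. On an infinite horizon, the ratio $\xi$ of consumption to wealth follows the logistic equation

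$$\xi'=R\xi(\eta-\xi),$$

where $\eta$ is Merton's consumption rate for the current coefficients. The expected utility of this rule is *exactly* the prophet's value for the factor $Y(-t/R)$. Thus, after time is reversed and rescaled, the shortcut of [6] gives the value of an admissible strategy.

Our third goal is to reduce consumption to pure investment without independence or homogeneity. In a complete market, one can finance each consumption date separately; see [17]. Exact decompositions of this kind fail in incomplete markets; see [16]. We consider a general stationary market, and relative risk aversion in a compact subset of $(1,\infty)$. With no bequest, and with a finite horizon or positive discounting, we show that the optimal value is obtained, up to a constant factor in wealth, by assigning the separate budget $x\,dt/t$ to each date $t$. This holds even though these budgets have an infinite sum.

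The literature on consumption in incomplete factor models has mainly addressed existence, verification and approximation. Recent existence and verification results are given in [8] for Markov factors and in [1] for non-Markovian variance clocks. Guasoni and Wang [7] derive pointwise bounds and approximate policies for diffusion factors. Dual bounds for evaluating a given policy are developed in [10] and [4]. These bounds can be very accurate, but their gap has to be computed in each model. The nearest analytic results we know concern sublinear equations with quasi-symmetric kernels, where integrability of a solution is characterized by that of a linear potential; see [15], Theorem 2.4, and the references there. For $R>1$, an infinite horizon and a reversible Markov factor, the Bellman equation is of that type.

Comparisons with a prophet originate in optimal stopping, with the work of Krengel, Sucheston and Garling surveyed in [11]. The stationary prophet inequality of [13] concerns a different problem, the sale of goods to Poisson arrivals. To our knowledge, (1.1), the time reversal identity and the general reduction are new.

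We first condition on the factor, as in [12], and apply the duality of [5]. This leaves a scalar allocation problem. Stationarity then allows us to average its objective over starting times, and the averaged problem is governed by Hardy's inequality. Our kernel (4.1) comes from the classical power weights for that inequality; see [9], Chapter IX. All our comparisons concern values averaged over the initial state. Remark 6.4 shows that (1.1) can fail without this averaging, or without a sign condition.

Section 2 describes the market and Section 3 reduces the optimization problem. Sections 4 and 5 construct the consumption rules. Section 6 proves (1.1) and its sharpness. General markets and utilities are treated in Section 7.

**2. The financial market.** We work on the product of the canonical spaces of a càdlàg process $Y=(Y(t))_{t\in\mathbb R}$, with values in a Polish space, and of a two-sided $n$-dimensional Brownian motion $W$. Let $\mathbb F^Y$ be the filtration of $Y$. The filtration $\mathbb F$ also contains the past increments of $W$, and $\bar{\mathbb F}$ is obtained from $\mathbb F$ by adding the whole path of $Y$. All filtrations are augmented in the usual way.

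The bank account pays interest at the rate $r(Y(t))$. There are $n$ stocks, with excess returns $\mu(Y(t))$ and volatility matrix $\sigma(Y(t))$. If the fractions $\pi(t)\in\Pi$ of wealth are held in the stocks and $c(t)$ is the consumption rate, then wealth satisfies

$$(2.1)\qquad dX=X\big((r+\pi^\top\mu)\,dt+\pi^\top\sigma\,dW\big)-c\,dt,\qquad X(0)=x>0.$$

Our assumptions are:

(A1) $Y$ is stationary and independent of $W$;

(A2) $r\ge0$, and $r,\mu,\sigma,\sigma^{-1}$ are Borel functions, bounded on compact sets;

(A3) $\Pi\subset\mathbb R^n$ is closed and convex and contains $0$.

The factor need not be Markov or ergodic, and no moments are assumed.

Fix $\gamma<1$, $\gamma\ne0$, and put $R=1-\gamma$ and $U(x)=x^\gamma/\gamma$. Define

$$(2.2)\qquad Q(y)=r(y)+\max_{\pi\in\Pi}\Big\{\pi^\top\mu(y)-\frac R2|\sigma(y)^\top\pi|^2\Big\}\ge0 .$$

The maximizer $\hat\pi(y)$ is unique, Borel and bounded on compact sets. Every nonnegative Borel function $Q$ which is bounded on compact sets arises in this way: take

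$$(2.3)\qquad n=1,\quad \Pi=[0,1],\quad r=0,\quad \sigma^2=1+2Q/R,\quad \mu=\sigma\sqrt{2RQ}.$$

For a discount rate $\delta\ge0$, we write

$$(2.4)\qquad \eta(t)=\frac{\delta-\gamma Q(Y(t))}{R},\qquad Z(s,t)=\exp\Big(-R\int_s^t\eta(v)\,dv\Big),$$

and set $Z(t)=Z(0,t)$ and $m(t)=\mathbb E[Z(t)]$. The process $\eta$ is the myopic consumption rate.

**3. Formulation of the optimization problem.** Let $T\in(0,\infty]$ be the horizon and $b\ge0$ a bequest parameter, with $b=0$ if $T=\infty$.

DEFINITION 3.1. A strategy $(c,\pi)$ with values in $[0,\infty)\times\Pi$ is *admissible* for a filtration if it is progressively measurable, $c+|\pi|^2$ is a.s. integrable on bounded intervals, and the solution of (2.1) is nonnegative.

We denote by $V(x)$ and $\bar V(x)$ the suprema of

$$(3.1)\qquad \mathbb E\Big[\int_0^Te^{-\delta t}U(c(t))\,dt+b^Re^{-\delta T}U(X(T))\Big]$$

over the strategies admissible for $\mathbb F$ and for $\bar{\mathbb F}$, respectively. Infinite values are allowed, and the last term is omitted if $b=0$.

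Let $\kappa$ be Lebesgue measure on $[0,T)$ plus an atom of size $b$ at $T$. If $b>0$, put $c(T)=X(T)/b$. Then (3.1) equals $\mathbb E\int e^{-\delta t}U(c)\,d\kappa$. Let $\mathcal K$ be the set of $\mathbb F^Y$-progressively measurable processes $k\ge0$ with $\int k\,d\kappa\le1$ a.s., and write

$$\|z\|=\Big(\int|z|^{1/R}\,d\kappa\Big)^R .$$

The following reduction is standard. We prove it because our assumptions are weak.

LEMMA 3.2. *We have*

$$(3.2)\qquad V(x)=\sup_{k\in\mathcal K}\mathbb E\int Z\,U(xk)\,d\kappa,\qquad \bar V(x)=U(x)\,\mathbb E\|Z\| .$$

*The payoff of $k$ is attained by $\pi=\hat\pi(Y)$ and $c=xGk$, where $G$ is the value of one unit invested according to $\hat\pi$ without consumption. If the objective is instead $\mathbb E[e^{-\delta t}U(X(t))]$, both investors have the value $U(x)m(t)$, attained by $xG(t)$.*

PROOF. Let $N$ be the stochastic exponential of $\gamma\int_0^\cdot\hat\pi^\top\sigma\,dW$. Given $Y$, the integrand is deterministic and locally bounded, so $\mathbb E[N(t)\mid Y]=1$. Itô's formula gives $e^{-\delta t}G^\gamma=ZN$. The stated strategy has wealth $xG(t)(1-\int_0^tk\,ds)$, and therefore yields at least the stated payoff.

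Conversely, put $D=N/G$. For any admissible strategy, $DX+\int_0^\cdot Dc\,dt$ has the drift

$$DX(\pi-\hat\pi)^\top(\mu-R\sigma\sigma^\top\hat\pi),$$

which is nonpositive by the first-order condition in (2.2). This nonnegative process is thus an $\bar{\mathbb F}$-supermartingale. It follows that $k(t)=\mathbb E[D(t)c(t)\mid Y]/x$ satisfies $\int k\,d\kappa\le1$. Jensen's inequality with the weight $N(t)$ gives

$$\mathbb E[e^{-\delta t}U(c(t))\mid Y]=Z(t)\,\mathbb E[N(t)U(c(t)/G(t))\mid Y]\le Z(t)U(xk(t)).$$

The process $k$ is obtained by integrating out $W$, so it belongs to $\mathcal K$ if the strategy is admissible for $\mathbb F$. The prophet may choose $k$ separately for each path of $Y$. By Hölder's inequality, reversed if $\gamma<0$, the pathwise supremum is $U(x)\|Z\|$. The last assertion follows by replacing $\kappa$ with a unit mass at $t$. $\square$

We consider two cases:

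(B1) $0<\gamma<1$, $\eta\le0$ and $T<\infty$;

(B2) $\eta\ge0$ and $b=0$.

The sign condition in (B1) holds whenever $\gamma>0$ and $\delta=0$. The one in (B2) holds whenever $\gamma<0$. Define the positive linear functional

$$(3.3)\qquad \ell(z)=\begin{cases}\displaystyle b^Rz(T)+\int_0^TR(T+b-t)^{R-1}z(t)\,dt,&\text{in case (B1)},\\[2mm] \displaystyle\int_0^TRt^{R-1}z(t)\,dt,&\text{in case (B2)}.\end{cases}$$

In case (B1), for nondecreasing right-continuous $z$ with the convention $z(0-)=0$,

$$(3.4)\qquad \ell(z)=\int_{[0,T]}(T+b-t)^R\,dz(t).$$

LEMMA 3.3. *Under* (B1) *or* (B2), $\bar V(x)\le U(x)\ell(m)$.

PROOF. Each level set $I_v=\{t:Z(t)>v\}$ is an interval which ends at $T$ in case (B1) and starts at $0$ in case (B2). Hence $\|1_{I_v}\|=\kappa(I_v)^R=\ell(1_{I_v})$. Since $Z=\int_0^\infty1_{I_v}\,dv$, Minkowski's inequality gives $\|Z\|\le\ell(Z)$ for $R<1$. Its reverse form gives $\|Z\|\ge\ell(Z)$ for $R>1$. Multiply by $U(x)$ and take expectations. $\square$

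The constant $K$ in (1.1) satisfies $K^\gamma=R^{-R}$. To prove (1.1), it therefore suffices to find $k\in\mathcal K$ with

$$(3.5)\qquad \mathbb E\int Z\,U(k)\,d\kappa\ge R^R\,U(1)\,\ell(m).$$

**4. Consumption over a finite horizon.** Both rules in this section are random mixtures of deterministic plans built from the kernel

$$(4.1)\qquad \varphi(s,v)=\frac1R\,s^{1/R}v^{-1-1/R},\qquad 0<s\le v .$$

LEMMA 4.1. *For $0<s\le w$,*

$$(4.2)\qquad \int_s^w\varphi(s,v)\,dv=1-\Big(\frac sw\Big)^{1/R},\qquad \int_s^\infty\frac sv\,\varphi(s,v)\,dv=\frac1{1+R},$$

$$(4.3)\qquad \int_0^w\varphi(a,w)^\gamma\,da=R^Rw^R .$$

*Moreover, $K\ge1+R$, and $K<e$ if $R<1$.*

PROOF. The integrals are elementary; for (4.3), use $1+\gamma/R=1/R$. Next,

$$\log K=\int_0^1\frac{R\,dv}{1+(R-1)v}\ge\int_0^1\frac{R\,dv}{1+Rv}=\log(1+R).$$

If $R<1$, the first integrand is less than $1$ on $[0,1)$. $\square$

Assume (B1), and put $h=-R\eta\ge0$ and $\theta(v)=v/(v+b)$. Define a basic plan by

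$$k_\infty(t)=\frac{\theta(T)}R\,t^{1/R-1}T^{-1/R}\quad(t<T),\qquad k_\infty(T)=\frac1{T+b}.$$

For $0<s<T$, define a plan which leaves it at time $s$:

$$k_s(t)=\begin{cases}k_\infty(t),&t<s,\\ \theta(T-t+s)\,\varphi(s,T-t+s),&s\le t<T,\\ 1/(K(s+b)),&t=T.\end{cases}$$

We average over a switching time with hazard rate $h$:

$$(4.4)\qquad k(t)=\frac{k_\infty(t)}{Z(t)}+\int_0^tk_s(t)\frac{h(s)}{Z(s)}\,ds .$$

The plan $k_s$ concentrates its spending within a time of order $s$ before the horizon. Thus, the sooner $Z$ starts to grow, the longer the investor postpones consumption.

PROPOSITION 4.2. *Under* (B1), *the rule* (4.4) *belongs to $\mathcal K$ and satisfies* (3.5).

PROOF. We first check the budgets. Clearly, $\int k_\infty\,d\kappa=1$. Since $\theta$ is nondecreasing, (4.2) gives

$$\int_0^Tk_s(t)\,dt=\theta(T)\Big(\frac sT\Big)^{1/R}+\int_s^T\theta(v)\varphi(s,v)\,dv\le\int_s^\infty\theta(v)\varphi(s,v)\,dv .$$

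For $v\ge s$, we have $1-\theta(v)\ge\frac b{s+b}\cdot\frac sv$. The last integral is therefore at most $1-b/((1+R)(s+b))$. As $K\ge1+R$, it follows that $\int k_s\,d\kappa\le1$.

The density $h/Z$ on $(0,T)$, together with the mass $1/Z(T)$ at infinity, is a probability measure. Because $k_s(t)=k_\infty(t)$ for $s>t$, the mixture of the plans $k_s$ under this measure is (4.4). So $k$ meets the budget, and (4.4) shows that it is adapted.

By concavity,

$$Z(t)k(t)^\gamma\ge k_\infty(t)^\gamma+\int_0^tk_s(t)^\gamma h(s)Z(s,t)\,ds .$$

Stationarity gives $\mathbb E[h(s)Z(s,t)]=g(t-s)$, where $g(a)=\mathbb E[h(0)Z(a)]$. From $Z(t)=1+\int_0^th(s)Z(s,t)\,ds$, we obtain $m(t)=1+\int_0^tg(a)\,da$. Tonelli's theorem now yields

$$(4.5)\qquad \mathbb E\int Zk^\gamma d\kappa\ge\int k_\infty^\gamma\,d\kappa+\int_0^Tg(a)\Big[\int_0^{T-a}k_s(s+a)^\gamma ds+b\,k_{T-a}(T)^\gamma\Big]da .$$

With $v=T-a$, we have $k_s(s+a)=\theta(v)\varphi(s,v)$. By (4.3), the bracket equals

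$$R^R\big(v^R\theta(v)^\gamma+b(v+b)^{-\gamma}\big)=R^R(v+b)^R .$$

Direct integration also gives

$$\int k_\infty^\gamma\,d\kappa=(T+b)^{-\gamma}\Big(\frac{R^RT}{1-\gamma R}+b\Big)\ge R^R(T+b)^R .$$

By (3.4), the right-hand side of (4.5) is at least $R^R\ell(m)$. $\square$

Under (B2), the time scale is read from the past. Let $\nu$ be the random probability measure on $(0,\infty]$ with $\nu((a,\infty])=Z(-a,0)$. For $T<\infty$, put

$$(4.6)\qquad k^a(t)=\varphi\big(a\wedge(T-t),\,(a+t)\wedge T\big),\qquad k(t)=\int k^a(t)\,\nu(da).$$

PROPOSITION 4.3. *Under* (B2) *with $T<\infty$, the rule* (4.6) *belongs to $\mathcal K$ and satisfies* (3.5).

PROOF. The rule is known at time $0$. For $a\le T$, splitting the integral at $T-a$ gives

$$\int_0^Tk^a(t)\,dt=1-\Big(\frac aT\Big)^{1/R}+\frac1{1+R}\Big(\frac aT\Big)^{1+1/R}\le1,$$

and $k^a=k^T$ for $a\ge T$. Hence $k\in\mathcal K$.

Let $\bar\nu=\mathbb E\nu$, so that $\bar\nu((v,\infty])=m(v)$. Stationarity gives

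$$\mathbb E\big[Z(t)\nu((a,\infty])\big]=\mathbb E[Z(-a,t)]=\bar\nu((a+t,\infty]).$$

Also, $k^{v-t}(t)=\varphi((v\wedge T)-t,v\wedge T)$ for $t<v\wedge T$. By concavity and (4.3),

$$\begin{aligned}\mathbb E\int_0^TZ\,U(k)\,dt&\ge\int\bar\nu(dv)\int_0^{v\wedge T}U\big(\varphi((v\wedge T)-t,v\wedge T)\big)\,dt\\&=R^RU(1)\int(v\wedge T)^R\,\bar\nu(dv)=R^RU(1)\ell(m).\qquad\square\end{aligned}$$

**5. Consumption over an infinite horizon.** Let $T=\infty$ and define the stationary adapted process

$$(5.1)\qquad F(t)=R\int_{-\infty}^tZ(s,t)\,ds .$$

If it is finite, then $F'=R-R\eta F$, and $\xi=1/F$ solves $\xi'=R\xi(\eta-\xi)$. We consider the strategy

$$(5.2)\qquad \pi(t)=\hat\pi(Y(t)),\qquad c(t)=\xi(t)X(t).$$

The next result needs no sign condition.

PROPOSITION 5.1. *If $F(0)<\infty$ a.s., the expected utility of* (5.2) *is*

$$(5.3)\qquad U(x)\,\mathbb E[F(0)^R]=U(x)\,\mathbb E\Big[\Big(\int_0^\infty e^{-\int_0^t\eta(-v/R)\,dv}\,dt\Big)^R\Big].$$

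*This is the value of the prophet in the market with factor $(Y(-t/R))_{t\in\mathbb R}$.*

PROOF. The strategy corresponds to $k(t)=\xi(t)\exp(-\int_0^t\xi)$. For each $t$, we shift time by $-t$ inside the expectation. This gives

$$\mathbb E\int_0^\infty Zk^\gamma\,dt=\mathbb E\Big[\xi(0)^\gamma\int_{-\infty}^0Z(s,0)\,e^{-\gamma\int_s^0\xi}\,ds\Big].$$

For $s\le0$, let $A(s)=\int_{-\infty}^sZ(v,0)\,dv$. Then $A'(s)=Z(s,0)$ and $\xi=A'/(RA)$. The inner integral is therefore

$$\int_{-\infty}^0A'(s)\Big(\frac{A(s)}{A(0)}\Big)^{\gamma/R}ds=\frac{A(0)}{1+\gamma/R}=F(0).$$

Since $\xi(0)^\gamma F(0)=F(0)^R$, the expected utility is $U(x)\mathbb E[F(0)^R]$. The substitution $s=-t/R$ in $F(0)$ proves (5.3), and the last assertion follows from (3.2). $\square$

PROPOSITION 5.2. *Assume* (B2), *$T=\infty$ and $\ell(m)<\infty$. Then $F(0)<\infty$ a.s., and* (5.2) *satisfies* (3.5).

PROOF. Since $m(t)\to0$, we have $\int_{-\infty}^0\eta=\infty$ a.s. By the ergodic theorem, $a^{-1}\int_{-a}^0\eta$ converges to the conditional mean of $\eta(0)$ given the invariant $\sigma$-algebra. On the event that this mean vanishes, $\eta=0$ almost everywhere, so the event is null. Hence $Z(-a,0)$ decays at least exponentially, and $F(0)<\infty$.

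Now $F(0)=R\int a\,\nu(da)$. The function $a\mapsto U(1)a^R$ is concave for both signs of $\gamma$, so

$$U(1)\mathbb E[F(0)^R]\ge R^RU(1)\,\mathbb E\int a^R\nu(da)=R^RU(1)\ell(m).\qquad\square$$

REMARK 5.3. Rule (5.2) is optimal when $\eta$ is a positive constant, and it loses little when $\eta$ varies little. Indeed, for $\eta>0$ with finite mean,

$$(5.4)\qquad (\mathbb E\eta(0))^{-R}\le\mathbb E[F(0)^R]\le\mathbb E[\eta(0)^{-R}].$$

The first inequality is Jensen's, since $F(0)^R$ is log-convex in the path of $\eta$. For the second, let $\eta$ first be bounded above and away from zero. Stationarity of $F^{R+1}$ gives $\mathbb E[F^R]=\mathbb E[\eta F^{R+1}]$. Hölder's inequality applied to $F^R=(\eta F^{R+1})^{R/(R+1)}\eta^{-R/(R+1)}$ then gives the claim. In general, apply this to $(\eta\wedge j)+\varepsilon$, and let $\varepsilon\to0$ and then $j\to\infty$.

By (5.3), the bounds (5.4) also hold for $\mathbb E\|Z\|$. Thus (5.2) matches the prophet if its initial wealth is multiplied by $\big((\mathbb E\eta(0))^R\,\mathbb E[\eta(0)^{-R}]\big)^{1/|\gamma|}$, whenever this number is finite.

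**6. The value of foresight.** We can now state the main result.

THEOREM 6.1. *Assume* (A1)–(A3) *and either* (B1) *or* (B2). *With $K=R^{R/(R-1)}$,*

$$(6.1)\qquad V(x)\le\bar V(x)\le U(x)\,\ell(m)\le V(Kx),\qquad x>0 .$$

*In particular, each of $V$ and $\bar V$ is finite if and only if $\ell(m)$ is finite. In that case, the applicable rule among* (4.4), (4.6) *and* (5.2), *started with wealth $Kx$, has expected utility at least $U(x)\ell(m)$.*

PROOF. The first inequality is clear and the second is Lemma 3.3. The third follows from Propositions 4.2, 4.3 and 5.2, unless $T=\infty$ and $\ell(m)=\infty$. In that case, it is trivial for $\gamma<0$. For $\gamma>0$, apply Proposition 4.3 on horizons tending to infinity. $\square$

EXAMPLE 6.2. In [6], we have $0<\gamma<1$, $\delta=0$, $b=1$ and $dY=-\lambda Y\,dt+dL(\lambda t)$ for a subordinator $L$. For the stationary solution $Y$, the Markov property gives $V(x)=U(x)\mathbb E[f(0,Y(0))]$. The pathwise solution in Remark 6.2 of [6] is $\bar f(0)=\|Z\|$. Consequently,

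$$(1-\gamma)^{1-\gamma}\,\mathbb E[\bar f(0)]\le\mathbb E[f(0,Y(0))]\le\mathbb E[\bar f(0)],$$

and $(1-\gamma)^{1-\gamma}\ge e^{-1/e}>0.69$.

Suppose that $Q(y)=Q_0+Q_1y$, as in the version of the model of [2] used in Example 6.3 of [6]. Put $\psi(v)=\log\mathbb E[e^{vL(1)}]$, $B=\gamma Q_1/\lambda$ and $w(t)=B(1-e^{-\lambda t})$. Then

$$\gamma Q_1\int_0^tY\,ds=w(t)Y(0)+\int_0^tw(t-s)\,dL(\lambda s),$$

and hence

$$m(t)=\exp\Big(\gamma Q_0t+\int_0^{w(t)}\frac{B\,\psi(v)}{v(B-v)}\,dv\Big).$$

The bounds in (6.1) are thus given by quadratures.

THEOREM 6.3. *Let $0<K'<K$. In each of the following settings, there is a market of the form* (2.3) *with finite values and $V(K'x)<\bar V(x)$:*

(i) *$\gamma\in(0,1)$ and $b\ge0$ are given, $\delta=0$, $T$ is finite and sufficiently large, and $Y$ consists of two independent stationary Ornstein–Uhlenbeck processes driven by subordinators;*

(ii) *$\gamma<1$, $\gamma\ne0$, is given, $T=\infty$, and $\delta$ and the market are chosen so that $\eta$ is nonnegative and bounded.*

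PROOF. By homogeneity and Theorem 6.1, we have to make $V/\bar V$ arbitrarily close to $R^R$.

(i) The first factor will serve as a clock, and the second will produce rare, unforeseeable gains.

*Step 1.* Let $Y_1$ decay at rate $1$ and jump by $e^{T+2}$ at the points of a Poisson process of rate $\rho$. The process $\Theta=-\log Y_1$ grows at unit speed, and every jump takes it below $-T-2$. Its stationary law therefore has a density proportional to $e^{-\rho s}$ on $(-T-2,\infty)$. For $T,M>1$, define

$$\beta(s)=(M\log M)\,1_{[-1/M,0)}(s)+\frac{R+1}{T-s}\,1_{[0,T-1)}(s),\qquad w(t)=\exp\int_0^t\beta(\Theta(v))\,dv .$$

Also, let $H(s)=1_{\{s\ge0\}}\big(T/\max(T-s,1)\big)^{R+1}$.

If $\zeta$ is the first jump after $0$, then $w$ is constant on $[\zeta\wedge T,T]$. On $[0,T]$, we have $w/M\le T^{R+1}$, and as $M\to\infty$,

$$w(t)/M\longrightarrow1_{\{\Theta(0)<0\}}H\big(\Theta(0)+(t\wedge\zeta)\big).$$

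Only $\Theta(0)\in[-T,0)$ contributes to this limit, and $\zeta$ is independent of $\Theta(0)$. Letting $M\to\infty$ and then $\rho\to0$, we obtain

$$(6.2)\qquad \frac{\mathbb E\|w\|}{\mathbb E\ell(w)}\longrightarrow\frac{\int_0^T\|H(\cdot-a)\|\,da}{\int_0^T\ell(H(\cdot-a))\,da}.$$

Direct integration gives $\|H(\cdot-a)\|\le T^{R+1}(R+b/a)^R/a$ for $a\ge1$. For $a<1$, the norm is at most $T^{R+1}(R+1+b)^R$. So the numerator is at most $T^{R+1}(R^R\log T+O(1))$ as $T\to\infty$. By (3.4), the denominator is at least its value for $b=0$, which is

$$\int_0^T(T-s)^RH(s)\,ds\ge T^{R+1}\log T .$$

Given $\varepsilon_0>0$, we can thus fix $T,\rho,M$ so that

$$(6.3)\qquad \mathbb E\|w\|\le(R^R+\varepsilon_0)\,\mathbb E\ell(w).$$

*Step 2.* Let $(\tau_i)$ be an independent Poisson process on $\mathbb R$ of rate $\varepsilon$. Put

$$Y_2(t)=\sum_{\tau_i\le t}\lambda e^{-\lambda(t-\tau_i)},\qquad \gamma Q(Y_1,Y_2)=Y_2\log\big(1+\beta(\Theta)/\varepsilon\big).$$

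The filtration $\mathbb F^Y$ does not depend on $\lambda$. As $\lambda\to\infty$, a.s. and for $\kappa$-almost every $t$,

$$Z(t)\longrightarrow Z^*(t)=\prod_{0<\tau_i\le t}\big(1+\beta(\Theta(\tau_i))/\varepsilon\big).$$

For $\lambda\ge1$, these processes are bounded by $\exp(C\sum_{\tau_i\le T}e^{\tau_i\wedge0})$ for a constant $C$, and this variable is integrable. Hence $\mathbb E\|Z-Z^*\|\to0$. By Hölder's inequality, both values in (3.2) converge to those with $Z^*$ in place of $Z$.

Given $Y_1$, the martingale $Z^*/w$ is the density process of a measure $\mathbb P^*$ under which $(\tau_i)$ has intensity $\varepsilon+\beta(\Theta)$ on $(0,T]$. The law of $Y_1$ is unchanged. For $k\in\mathcal K$, adaptedness therefore gives

$$\mathbb E\int Z^*k^\gamma\,d\kappa=\mathbb E^*\int wk^\gamma\,d\kappa\le\mathbb E\|w\| .$$

Let $\tau$ be the last Poisson point in $(0,T]$, or $0$ if there is none. Then

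$$\|Z^*\|\ge Z^*(T)\,\ell(1_{[\tau,T]}),\qquad \mathbb P^*(\tau\le t\mid Y_1)=e^{-\varepsilon(T-t)}\frac{w(t)}{w(T)} .$$

Since $\ell$ is positive and linear, $\mathbb E\|Z^*\|\ge e^{-\varepsilon T}\mathbb E\ell(w)$. By (6.3), the limit of $V/\bar V$ is at most $e^{\varepsilon T}(R^R+\varepsilon_0)$. As $\varepsilon_0$ and then $\varepsilon$ can be chosen arbitrarily small, (i) follows.

(ii) Let $Y$ be the age of a stationary renewal process whose gaps have the tail

$$\Gamma(a)=\min(1,a^{-R-1})\,1_{\{a<M\}},$$

and let $\bar a$ be their mean. The gaps lie in $[1,M]$. Both $Y(0)$ and the first renewal $\tau>0$ have density $\Gamma/\bar a$. For $\varepsilon<1$, take $\eta=\varepsilon^{-2}1_{\{Y<\varepsilon\}}$. This is realized by (2.3), with $\delta=0$ if $\gamma<0$ and $\delta=R\varepsilon^{-2}$ if $\gamma>0$.

On $\{Y(0)\ge\varepsilon\}$, we have $Z=1$ up to time $\tau$. Moreover,

$$\int_\tau^\infty Z^{1/R}\,dt\le\frac{\varepsilon^2+Me^{-1/\varepsilon}}{1-e^{-1/\varepsilon}}\longrightarrow0\qquad(\varepsilon\to0).$$

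It follows that

$$(6.4)\qquad \bar a\,\mathbb E\|Z\|\longrightarrow\bar a\,\mathbb E[\tau^R]=\int_0^Ma^R\Gamma(a)\,da=\log M+O(1).$$

Before $\tau$, any $k\in\mathcal K$ agrees with a plan $k^0$ known at time $0$. Since the gaps have an atom at $M$, this plan satisfies $\int_0^{M-Y(0)}k^0\,dt\le1$. Given the past, $\{\tau>t\}$ has probability $\Gamma(Y(0)+t)/\Gamma(Y(0))$. Hölder's inequality, reversed if $\gamma<0$, thus gives

$$(6.5)\qquad \bar a\,\mathbb E\int_0^\tau U(k)\,dt\le U(1)\int_0^M\Big(\int_a^M\Gamma(v)^{1/R}dv\Big)^Rda .$$

The right-hand side also bounds $\limsup_{\varepsilon\to0}\bar aV(1)$. For $\gamma>0$, this holds because $Z\le1$ and the utility after $\tau$ tends to zero uniformly in $k$, by Hölder's inequality. For $\gamma<0$, we discard the negative contributions of $t>\tau$ and of $\{Y(0)<\varepsilon\}$, and restrict the outer integral in (6.5) to $a\ge\varepsilon$.

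The integral on the right of (6.5) equals

$$R^R\int_1^M\big(1-(a/M)^{1/R}\big)^R\frac{da}a+O(1)=R^R\log M+O(1).$$

Comparing with (6.4) and letting $M\to\infty$ proves (ii). $\square$

In particular, a rule which knows the law of the factor cannot improve the worst-case guarantee of our rules. The examples use discontinuous coefficient functions. We do not claim sharpness within the smooth one-factor class of [6].

REMARK 6.4. We comment on the assumptions.

(a) *Bequest.* If $\eta\ge0$ and $b>0$, then $\bar V(x)\le V((K+1)x)$. Use $Kx$ for consumption and $x$ for the bequest. By Theorem 6.1 and Lemma 3.2, each part matches what the prophet could obtain by devoting all of $x$ to it.

(b) *Initial state.* In the proof of (ii), replace $a^{-R-1}$ by $a^{-R}$ and start from $Y(0)=1$. After $\varepsilon\to0$, the same argument bounds the ordinary value above by $U(x)(\log M)^R$. The prophet's value is asymptotic to $U(x)R\log M$. So no universal constant works for every initial state.

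(c) *Sign of $\eta$.* Let $0<\gamma<1$ and $b=0$, and divide time into unit intervals with a uniform random phase. On each interval independently, choose $\eta$ constant so that $Z$ doubles with probability $1/3$ and halves otherwise. The product $N(t)$ of the multipliers of the intervals starting in $(0,t]$ is a martingale, and $N/4\le Z\le4N$. A change of measure gives $\gamma V(1)\le4T^R$.

Under the measure with density $N(T)$, the walk $\log_2N$ has drift $1/3$. Hence, for large $T$, $2^j\mathbb P(\max_{[0,T]}N\ge2^j)$ is bounded away from zero for $j\le T/4$. Since $\log Z$ is Lipschitz, $\mathbb E\|Z\|$ is at least a constant times $T$. Thus $\bar V/V\to\infty$.

**7. General markets and utility functions.** We now drop the model of Section 2. Let $(\vartheta_t)_{t\in\mathbb R}$ be a measure-preserving flow on a probability space, with a filtration satisfying $\mathcal F(t)=\vartheta_t^{-1}\mathcal F(0)$. A market is described by what one unit of initial cash can finance: a set $\mathcal C$ of nonnegative consumption processes, and sets $\mathcal X(t)$ of nonnegative $\mathcal F(t)$-measurable payments. We assume:

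(M1) $\mathcal C$ contains all deterministic $c\ge0$ with $\int_0^\infty c\,dt\le1$, and it contains $c1_A+c'1_{A^c}$ whenever $c,c'\in\mathcal C$ and $A\in\mathcal F(0)$;

(M2) $\mathcal X(t)$ increases with $t$ and contains $\int_0^tc\,ds$ for every $c\in\mathcal C$;

(M3) if $X\in\mathcal X(t)$, $c\in\mathcal C$, and $\alpha,\beta\ge0$ are $\mathcal F(0)$-measurable with $\alpha+\beta\le1$, then $\mathcal C$ contains the process equal to $\alpha/t$ on $[0,t)$ and to $(1-\alpha-\beta+\beta X)\cdot(c(s-t)\circ\vartheta_t)$ at times $s\ge t$.

These conditions say that cash can be stored, that wealth can be divided between accounts, and that the shifted market is available at each later date. They are the usual properties of a semimartingale market with stationary returns, a nonnegative interest rate and constraints as in (A3). Price jumps and leverage are allowed.

For the utility function, we assume:

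(C) $U=-\Phi$, where $\Phi:(0,\infty)\to(0,\infty)$ is convex and, for some $0<p\le q$,

$$\lambda^{-q}\Phi(x)\le\Phi(\lambda x)\le\lambda^{-p}\Phi(x),\qquad x>0,\ \lambda\ge1 .$$

We set $\Phi(0)=\infty$. Condition (C) holds if the relative risk aversion lies in $[1+p,1+q]$ and $U$ is normalized by $U(\infty)=0$. Define

$$V(x)=\sup_{c\in\mathcal C}\mathbb E\int_0^Te^{-\delta t}U(xc(t))\,dt,\qquad J(t,x)=\sup_{X\in\mathcal X(t)}\mathbb E[e^{-\delta t}U(xX)],$$

$$(7.1)\qquad \Lambda(x)=\int_0^TJ(t,x/t)\,dt .$$

The integrand is measurable, since $J$ is monotone in $t$ and continuous in $x$.

THEOREM 7.1. *Assume* (M1)–(M3) *and* (C). *Let $\delta\ge0$, with $\delta>0$ if $T=\infty$. There is a constant $C$, depending only on $p$ and $q$, such that*

$$(7.2)\qquad \Lambda(x/C)\le V(x)\le\Lambda(Cx),\qquad x>0 .$$

PROOF. Replacing $\Phi$ by $\Phi(x\,\cdot)$ and increasing $q$ if necessary, we may assume that $x=1$ and $q\ge1$. For $\lambda\ge1$, (C) gives $|\Lambda(\lambda y)|\le\lambda^{-p}|\Lambda(y)|$. Constant factors in utility can therefore be converted into constant factors in wealth.

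*Step 1.* For $c\in\mathcal C$, Jensen's inequality gives

$$\Phi\Big(\frac2t\int_0^tc\,ds\Big)=\Phi\Big(\int_0^1\frac{c(st)}s\,2s\,ds\Big)\le\int_0^1\Phi(c(st))\,2s\,ds .$$

Multiply by $e^{-\delta t}$, use $e^{-\delta t}\le e^{-\delta st}$ and integrate over $t$. By (M2), $|\Lambda(2)|\le2|V(1)|$. This proves the second inequality in (7.2).

*Step 2.* It remains to bound $|V(1)|$ by a multiple of $|\Lambda(1)|$. Let

$$v=\operatorname*{ess\,inf}_{c\in\mathcal C}\ \mathbb E\Big[\int_0^Te^{-\delta s}\Phi(c(s))\,ds\ \Big|\ \mathcal F(0)\Big],\qquad \Psi(t)=t\,\Phi(1/t).$$

If $T<\infty$, then $v\le\Psi(T)$. If $T=\infty$, the plan $ae^{-as}$ with $aq<\delta$ shows that $v$ is bounded. By (M1), there are $c_j\in\mathcal C$ whose conditional costs are bounded and decrease to $v$. Hence $\mathbb Ev=|V(1)|$.

Fix $t<T$ and $X\in\mathcal X(t)$, and put $v'=v\circ\vartheta_t$. Let $\alpha>0$ and $\beta\ge0$ be $\mathcal F(0)$-measurable with $\alpha+\beta<1$. We apply (M3) to $c_j$, note that

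$$1-\alpha-\beta+\beta X\ge(1-\alpha-\beta)(1+\beta X),$$

and extend the cost integral from $T$ to $T+t$. Letting $j\to\infty$ gives

$$v\le\alpha^{-q}\Psi(t)+(1-\alpha-\beta)^{-q}\,\mathbb E[\chi v'\mid\mathcal F(0)],\qquad \chi=e^{-\delta t}(1+\beta X)^{-p}\le1 .$$

Now $(1-\alpha-\beta)^q\ge1-q(\alpha+\beta)$, and $\chi v'\le(v'-L)^++L\chi$ for any constant $L>0$. Therefore,

$$(7.3)\qquad v-q(\alpha+\beta)v-\alpha^{-q}\Psi(t)-L\,\mathbb E[\chi\mid\mathcal F(0)]\le\mathbb E[(v'-L)^+\mid\mathcal F(0)].$$

*Step 3.* Set

$$A=\big(8(q+1)^2\big)^{q+1},\qquad L=A\Psi(t),\qquad M=8q(8^{1/p}-1)\ge1,$$

$$\rho=\frac{\mathbb E[e^{-\delta t}\Phi(X/t)\mid\mathcal F(0)]}{\Phi(1/t)},\qquad B=\{L<v\le2L,\ \rho\le M^{-q}/8\}.$$

On $\{v>L\}$, choose $\alpha=(\Psi(t)/v)^{1/(q+1)}\le1/32$ and $\beta=1_B/(8q)$. Then

$$q\alpha v+\alpha^{-q}\Psi(t)=(q+1)\alpha v.$$

On $B$, we have $q\beta v\le L/4$. Also, $(1+\beta M)^{-p}=1/8$ on $B$, and (C) gives

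$$\mathbb E[\chi\mid\mathcal F(0)]\le\tfrac18+e^{-\delta t}\mathbb P(X\le M\mid\mathcal F(0))\le\tfrac18+M^q\rho\le\tfrac14 .$$

Consequently, (7.3) implies that on $\{v>L\}$,

$$(v-L)+\tfrac L2\,1_B-(q+1)\alpha v\le\mathbb E[(v'-L)^+\mid\mathcal F(0)].$$

We integrate over this event. By stationarity, $\mathbb E(v'-L)^+=\mathbb E(v-L)^+$, so these terms cancel and

$$L\,\mathbb P(B)\le2(q+1)\,\mathbb E[\alpha v;\,v>L].$$

Markov's inequality gives $\mathbb E[v;\,L<v\le2L]\le2L\,\mathbb P(B)+16LM^q\,\mathbb E\rho$. Taking the infimum over $X$, we conclude that

$$(7.4)\qquad \mathbb E[v;\,L<v\le2L]\le\frac1{2(q+1)}\,\mathbb E\Big[v\Big(\frac Lv\Big)^{1/(q+1)};\,v>L\Big]+16AM^q\,t\,|J(t,1/t)| .$$

*Step 4.* As a function of $\log t$, $\log\Psi$ has slopes between $1+p$ and $1+q$. Hence $dL/L\le(q+1)\,dt/t$. Moreover, as $t$ runs through $(0,T)$, the level $L$ runs through an interval containing $(0,v)$. Integrating (7.4) with respect to $dL/L$ gives

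$$(\log2)\,\mathbb Ev\le\tfrac12\,\mathbb Ev+16(q+1)AM^q\,|\Lambda(1)| .$$

Since $\mathbb Ev<\infty$ and $\log2>1/2$, the proof is complete. $\square$

The prophet's filtration is also stationary. Applying the theorem to both investors extends (1.1) beyond power utility.

COROLLARY 7.2. *In the market of Section 2, assume* (A1)–(A3), (C), *$b=0$, and $\delta>0$ if $T=\infty$. Then $\bar V(x)\le V(Cx)$ for a constant $C$ depending only on $p$ and $q$.*

PROOF. For either filtration, let $\mathcal C$ consist of the admissible consumption rates for unit initial wealth. Let $\mathcal X(t)$ consist of the nonnegative payments known at time $t$ which are dominated by an admissible wealth $X(t)$. Conditions (M1)–(M3) hold for the canonical shift, because $r\ge0$ and $\Pi$ is convex and contains $0$. By Theorem 7.1, it suffices to bound $|\Lambda|$ by a multiple of the prophet's $|\bar\Lambda|$.

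Write $Q_p,Z_p,m_p,G_p$ for the quantities of Sections 2 and 3 with $\gamma=-p$, and similarly for $q$. If $X$ is attainable, so is $(1+X)/2$. By (C),

$$\Phi(yX)\ge\Phi(y)(1+X)^{-q},\qquad \Phi\big(y(1+G_p(t))/2\big)\le2^q\Phi(y)G_p(t)^{-p}.$$

The last assertion of Lemma 3.2 therefore gives

$$|\bar J(t,y)|\ge2^{-q}\Phi(y)m_q(t),\qquad |J(t,y)|\le2^q\Phi(y)m_p(t).$$

Let $j=\lceil q/p\rceil$. Since $0\le Q_q\le Q_p$, we have $Z_p(t)^j\le Z_q(t)$. Hölder's inequality and stationarity yield

$$m_p(jt)=\mathbb E\prod_{i=0}^{j-1}Z_p(it,(i+1)t)\le\mathbb E[Z_p(t)^j]\le m_q(t).$$

Hence

$$|\Lambda(x)|\le2^qj^{1+q}\int_0^{T/j}\Phi(x/t)\,m_q(t)\,dt\le4^qj^{1+q}|\bar\Lambda(x)| .\qquad\square$$

**8. Conclusions.** For a stationary independent factor and under (B1) or (B2), we have found the exact worst-case error of solving the consumption problem path by path. Averaged over the initial state, it is the factor $R^{R/(R-1)}$ in wealth, which is less than $e$ for $R<1$ and equals $4$ for $R=2$. Explicit rules achieve this guarantee without a model for the factor and without solving a Bellman equation.

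For relative risk aversion in a compact subset of $(1,\infty)$, the reduction to pure investment extends to the general stationary markets of Section 7. We have not optimized the constants in that section, and their best values remain open.

## REFERENCES

[1] ABI JABER, E., GUTEKUNST, F., HERDEGEN, M. and HOBSON, D. (2026). Optimal investment and consumption in financial markets with integrated variance clocks. Preprint, arXiv:2609.26349.

[2] BARNDORFF-NIELSEN, O. E. and SHEPHARD, N. (2001). Non-Gaussian Ornstein–Uhlenbeck-based models and some of their uses in financial economics. *J. R. Stat. Soc. Ser. B* **63** 167–241.

[3] BENTH, F. E., KARLSEN, K. H. and REIKVAM, K. (2003). Merton's portfolio optimization problem in a Black and Scholes market with non-Gaussian stochastic volatility of Ornstein–Uhlenbeck type. *Math. Finance* **13** 215–244.

[4] BICK, B., KRAFT, H. and MUNK, C. (2013). Solving constrained consumption–investment problems by simulation of artificial market strategies. *Management Sci.* **59** 485–503.

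[5] CVITANIĆ, J. and KARATZAS, I. (1992). Convex duality in constrained portfolio optimization. *Ann. Appl. Probab.* **2** 767–818.

[6] DELONG, Ł. and KLÜPPELBERG, C. (2008). Optimal investment and consumption in a Black–Scholes market with Lévy-driven stochastic coefficients. *Ann. Appl. Probab.* **18** 879–908.

[7] GUASONI, P. and WANG, G. (2020). Consumption in incomplete markets. *Finance Stoch.* **24** 383–422.

[8] GUTEKUNST, F., HERDEGEN, M. and HOBSON, D. (2025). Optimal investment and consumption in a stochastic factor model. Preprint, arXiv:2509.09452.

[9] HARDY, G. H., LITTLEWOOD, J. E. and PÓLYA, G. (1952). *Inequalities*, 2nd ed. Cambridge Univ. Press.

[10] HAUGH, M. B., KOGAN, L. and WANG, J. (2006). Evaluating portfolio policies: A duality approach. *Oper. Res.* **54** 405–418.

[11] HILL, T. P. and KERTZ, R. P. (1992). A survey of prophet inequalities in optimal stopping theory. *Contemp. Math.* **125** 191–207.

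[12] KALLSEN, J. and MUHLE-KARBE, J. (2010). Utility maximization in models with conditionally independent increments. *Ann. Appl. Probab.* **20** 2162–2177.

[13] KESSEL, K., SABERI, A., SHAMELI, A. and WAJC, D. (2021). The stationary prophet inequality problem. arXiv:2107.10516.

[14] MERTON, R. C. (1971). Optimum consumption and portfolio rules in a continuous-time model. *J. Econom. Theory* **3** 373–413.

[15] SEESANEA, A. and VERBITSKY, I. E. (2018). Solutions to sublinear elliptic equations with finite generalized energy. arXiv:1804.09255.

[16] STOIKOV, S. F. and ZARIPHOPOULOU, T. (2005). Dynamic asset allocation and consumption choice in incomplete markets. *Australian Economic Papers* **44** 414–454.

[17] WACHTER, J. A. (2002). Portfolio and consumption decisions under mean-reverting returns: An exact solution for complete markets. *J. Financial Quant. Anal.* **37** 63–91.
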